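# Flatness, Selection, and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness is usually linked to generalization by upper bounds, which explain neither why the two correlate nor why the correlation sometimes breaks down. We prove a two-sided result. It covers every twice differentiable model, every data distribution, and every algorithm that ends in a nondegenerate local minimum of a randomly weighted empirical risk. Up to $O(\sqrt{\log n/n})$, the generalization gap lies between a forward and a backward version of one sum. The first summand is a reparameterization-invariant function of the loss Hessian. The second, which we call *selection*, records how the probability of reaching the minimum responds to a small change of the objective. Neither convexity nor a bound on the number of parameters is required. It follows that sharp global minimizers overfit, and that flatness determines the gap at well-conditioned minima unless a nearby objective has exponentially many minima. For regression with Gaussian label noise, an in-sample version holds without random weights.

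## 1 Introduction

Flat minima have long been expected to generalize [12], and flatness measures are among the best empirical predictors of the generalization gap [13]. Yet rescaling a network can make a minimum arbitrarily sharp [6], some flat minima overfit [24, 32], and the correlation can vanish in practice [1]. Petzka et al. [21] asked why, and when, the connection holds. They bounded the gap by a rescaling-invariant *relative flatness*, at rate $n^{-2/(4+m)}$ in feature dimension $m$, assuming a smooth feature density and approximately locally constant labels. A correlation, however, requires a bound in both directions. We prove such a bound, with all features learned and no dependence on any dimension.

Formally, let $S=(z_1,\dots,z_n)$ be drawn iid from a distribution $\mathcal D$ and let $\ell(w,z)\in[0,1]$ be the loss of parameters $w$. The *generalization gap* is $\mathcal E_{gen}=\mathcal E-\mathcal E_{emp}$, where

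$$\mathcal E(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z),\qquad \mathcal E_{emp}(w)=\frac1n\sum_i\ell(w,z_i).$$

Each example receives an exponentially distributed *mark* $u_i$ that sets its weight in training. An example with mark zero is a test example. We use two key identities:

$$a(0)=\mathbb E\,[a(u)-a'(u)]\quad\text{and}\quad \sum_i\frac{\partial\ell(w,z_i)}{\partial u_i}=-\operatorname{Tr}(H^{-1}C)=:-\kappa(w). \tag{1}$$

The first is integration by parts for $u\sim\mathrm{Exp}(1)$. In the second, $w$ is a minimum that moves with the marks, $H$ is the Hessian, and $C$ is a second-moment matrix of the gradients. Together they suggest $\mathcal E_{gen}\approx\kappa/n$, which is Takeuchi's asymptotic formula for models of fixed dimension [26]. The obstacle for neural networks is that minima appear, disappear and replace one another as the marks move. We account for all these effects by a single term, *selection*. Related work is discussed in Appendix A.

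Our analysis has the following limitations. The model must be smooth and the minimum nondegenerate. The distribution-free results need random weights, although all but a small fraction of them may equal one. Without weights we treat only Gaussian regression, with the risk evaluated on fresh labels. We control selection in several settings, but we do not prove that it is small for SGD on general deep networks.

**Contribution.** We provide (i) a two-sided, dimension-free decomposition of the generalization gap into flatness and selection for nonconvex models; (ii) a proof that flatness is necessary for global minimizers to generalize; (iii) an essentially optimal bound on the error of the flatness formula in terms of the number of minima; and (iv) the exact mean and variance of the corresponding error for differentiable training procedures such as gradient descent.

## 2 Weighted Samples

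**The model.** Parameters range over an open set $\Theta\subseteq\mathbb R^p$. The training loss $h(w,z)$ and the regularizer $R(w)$ are $C^2$ in $w$, and $h$ takes values in an interval $I\ni0$. We evaluate the loss $\ell=\varphi\circ h$, where $\varphi:I\to[0,1]$ is $C^1$ and nondecreasing. If $h\in[0,1]$ we may take $\ell=h$. If $h$ is the logistic loss, $\ell$ can be a smooth margin loss. The data space is standard Borel, and all functions and algorithms are assumed measurable.

**The weights.** Fix a continuous nondecreasing function $\omega:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and is $C^1$ on $(0,\infty)$. Given iid marks $u_i\sim\mathrm{Exp}(1)$, independent of $S$, the training objective is

$$F(w)=R(w)+\sum_{i=1}^n\omega(u_i)\,h(w,z_i).$$

The choice $\omega(u)=\max(u,0)$ is the weighted likelihood bootstrap [20]. If instead $\omega=1$ on $[\epsilon,\infty)$, then $F$ differs from the ordinary objective on an expected fraction of at most $\epsilon$ of the examples.

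**Definition 1.** A point is a *regular minimum* of a function if the function is $C^2$ near it, the gradient vanishes there, and the Hessian is positive definite.

Regular minima are isolated, so there are countably many. At a regular minimum $w$ of $F$, write $h_i=h(w,z_i)$, $\ell_i=\ell(w,z_i)$, $g_i=\nabla_wh(w,z_i)$, and

$$H=\nabla^2F(w),\qquad C=\sum_i\omega'(u_i)\,\varphi'(h_i)\,g_ig_i^T\succeq0.$$

By the implicit function theorem, $w$ is locally a $C^1$ function of the marks, with $\partial w/\partial u_j=-\omega'(u_j)H^{-1}g_j$. Hence

$$\frac{\partial\ell_i}{\partial u_j}=-\varphi'(h_i)\,g_i^TH^{-1}g_j\,\omega'(u_j). \tag{2}$$

Taking the trace gives the second identity in (1).

## 3 Selection

To describe how an algorithm chooses among minima, we change the objective slightly in a way that keeps a given minimum stationary. We then ask whether the algorithm still finds it.

**Tilting the objective.** For a finite set $A$ of marked examples and $t\in[-1,1]$, let

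$$F_{A,t}(v)=R(v)+\sum_{(z,u)\in A}\int_0^{h(v,z)}\omega\big(u+t\varphi(x)\big)\,dx.$$

Its gradient is $\nabla R+\sum\omega(u+t\ell(v,z))\nabla h(v,z)$. Hard examples thus gain weight if $t>0$ and lose weight if $t<0$. For $t=0$ and the training sample, we recover $F$.

An *algorithm* is a Markov kernel $\pi(\cdot\mid A,t)$ on $\Theta$ that does not depend on the order of the examples. One example is gradient descent on $F_{A,t}$ from a random initialization, run to convergence.

**Keeping a minimum in place.** Let $\Pi_t$ be an independent Poisson process of marked examples with intensity

$$\mu_t(dz,du)=n\,\mathcal D(dz)\,e^{-u}\,du,\qquad u>-\max(t,0).$$

For a regular minimum $w$ of $F$, set

$$A_t(w)=\{(z_i,\,u_i-t\ell_i)\}_{i\le n}\ \cup\ \{(z,u)\in\Pi_t:\ u+t\ell(w,z)<0\}.$$

At $w$, the training examples keep their original weights. The added examples, at most $2|t|n$ in expectation, have weight zero near $w$. Therefore $F_{A_t(w),t}$ is $C^2$ near $w$, is stationary at $w$, and has Hessian $H+tC$ there. Between $w$ and any other point, the argument of each weight changes by at most $|t|$.

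**Definition 2.** The *return probability* of $w$ is $p_t(w)=\mathbb E_{\Pi_t}\,\pi(\{w\}\mid A_t(w),t)$. If $p_0(w)>0$ and $t\ne0$, the *selection* of $w$ is

$$\sigma_t(w)=\frac1t\log\frac{p_t(w)}{p_0(w)}\in[-\infty,\infty].$$

Here $p_0(w)$ is the probability that ordinary training outputs $w$. Only a ratio enters, so selection can be small even if each minimum is reached with tiny probability. Two cases can be controlled directly.

**Proposition 3.** *Let $w$ be a regular minimum of $F$.*

*(i) Suppose the algorithm returns the lexicographically first global minimizer whenever it exists. If $w$ is that minimizer for $F$, then $p_t(w)=1$ for all $t\in[0,1]$.*

*(ii) Suppose the algorithm returns a uniformly random regular minimum whenever their number is finite and nonzero. If $H+tC\succ0$, and $F_{A_t(w),t}$ has at most $M$ regular minima with probability at least $1/2$ over $\Pi_t$, then $p_t(w)\ge1/(2M)$.*

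## 4 Invariant Flatness of the Loss Surface

**Definition 4.** At a regular minimum, let $K=H^{-1/2}CH^{-1/2}$ and $\beta=\|K\|_{op}$. The *invariant flatness* and its version at scale $t\neq0$ are

$$\kappa=\operatorname{Tr}K,\qquad \kappa_t=\frac1t\log\det(I+tK).$$

We put $\kappa_t=+\infty$ if $t<0$ and $|t|\beta\ge1$. As in [21], small values mean flat.

Since $|\log(1+x)-x|\le x^2$ for $x\ge-1/2$ and $K$ has rank at most $n$,

$$|\kappa_t-\kappa|\le|t|\operatorname{Tr}K^2\le|t|\beta^2n\qquad\text{if } t\beta\ge-1/2. \tag{3}$$

**Properties of invariant flatness.** (i) Invariance under reparameterization: Under any $C^2$ change of coordinates of the objective, with Jacobian $Q$, the matrices $H$ and $C$ at a critical point become $Q^THQ$ and $Q^TCQ$. The spectrum of $K$ does not change.

(ii) Relation to relative flatness: $C$ is an empirical Fisher matrix, so $\kappa$ compares the curvature due to individual examples with the total curvature. In regression (Theorem 9), its role is played by the Gauss–Newton matrix. For a linear output layer with predictions $f=\Phi w$ and $R=\frac\lambda2\|w\|^2$, this gives $\kappa=\sum_j\nu_j/(\nu_j+\lambda)$, where $\nu_j$ are the eigenvalues of the loss Hessian $\Phi^T\Phi$. Stationarity gives $\lambda\|w\|^2=\langle y-f,f\rangle$, so for $w\neq0$

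$$\kappa\ \le\ \frac{\|w\|^2\operatorname{Tr}(\Phi^T\Phi)}{\langle y-f,f\rangle}\ \le\ \Big(1+\frac{\nu_{max}}\lambda\Big)\kappa.$$

Up to normalization, the numerator is the relative flatness of [21]. That measure is thus the linearization of $\kappa$ in the Hessian eigenvalues.

**Differentiable training.** When the trained parameters depend smoothly on the marks, (1) leads to exact formulas. For the next theorem only, the sample size is $N\sim\mathrm{Poisson}(n)$, and $\mathcal E_{emp}$ is still normalized by $n$.

**Theorem 5.** *Let $w=\Psi(A)$ be a training procedure that is symmetric in the examples and ignores those with mark zero. Suppose $\ell(\Psi(A),z)$ is $C^2$ in $u\in[0,\infty)^N$, with first and second derivatives bounded by a fixed polynomial in $N+\sum_iu_i$. Let $J_{ij}=-\partial\ell(\Psi(A),z_i)/\partial u_j$. Then*

$$\mathbb E\Big[\mathcal E_{gen}-\frac{\operatorname{Tr}J}n\Big]=0,\qquad \mathbb E\Big[\Big(\mathcal E_{gen}-\frac{\operatorname{Tr}J}n\Big)^2\Big]=\frac{\mathbb E\,\mathbb E_z\,\ell(w,z)^2}{n}+\frac{\mathbb E\operatorname{Tr}(J^2)}{n^2}.$$

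The hypothesis is mild. Suppose that $\Theta=\mathbb R^p$, that $h,\ell,R$ are $C^3$ with derivatives polynomially bounded in $w$ uniformly in $z$, and that $\omega$ is $C^2$ on $[0,\infty)$ with bounded derivatives. Then the theorem applies to any number $T$ of gradient descent steps on $F$. This includes smooth networks of any depth and width on bounded inputs.

If the iterates with step size $\eta$ converge almost surely to a regular minimum with $\eta H\prec2I$, then at that minimum

$$\mathbb E\big[(\mathcal E_{gen}-\kappa/n)^2\big]\le\frac1n+\liminf_{T\to\infty}\frac{\mathbb E\operatorname{Tr}(J_T^2)}{n^2}. \tag{4}$$

The last term can diverge when the marks decide between basins. The next section covers that case too.

## 5 Flatness and Generalization

We now combine flatness and selection. The sample size is again exactly $n$.

**Theorem 6.** *Fix any algorithm, $s\in(0,1]$ and $\delta\in(0,1)$. Let*

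$$\Lambda=\log\frac{6\sqrt n}\delta,\qquad r(w)=s\,\mathcal E(w)+\frac\Lambda{ns}.$$

*(a) With probability at least $1-\delta$ over the sample, the marks and the algorithm, if the output $w$ is a regular minimum of $F$, then*

$$\frac{\kappa_s(w)+\sigma_s(w)}n-r(w)\ \le\ \mathcal E_{gen}(w)\ \le\ \frac{\kappa_{-s}(w)+\sigma_{-s}(w)}n+r(w). \tag{5}$$

*(b) With probability at least $1-\delta$, (5) holds for all regular minima of $F$ simultaneously if $\sigma_t(w)$ is replaced by $t^{-1}\log p_t(w)$.*

For $s=\sqrt{\Lambda/n}\le1$ the remainder is at most $2\sqrt{\Lambda/n}$. No parameter count, norm, Lipschitz constant or third derivative appears. If $\beta$ is bounded, (3) and (5) give

$$\frac{\sigma_s}n-O\big(\sqrt{\Lambda/n}\big)\ \le\ \mathcal E_{gen}-\frac\kappa n\ \le\ \frac{\sigma_{-s}}n+O\big(\sqrt{\Lambda/n}\big).$$

The part of the gap that flatness misses therefore lies between the two difference quotients of $n^{-1}\log p_t$ at $t=0$. When they agree up to $o(1)$, flatness determines the gap if and only if selection is $o(n)$. The gap itself need not be small.

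The proof works on the manifold of all pairs of marks and minima, so it never has to follow a minimum until it disappears. The map $u\mapsto u-t\ell(w)$ sends such a pair to a stationary point of the tilted problem. Its Jacobian contributes the flatness, and the exponential density contributes the empirical risk. The probability that no further example carries weight at $w$ contributes the true risk.

Proposition 3(i) and Theorem 6(a) give a lower bound with no condition on the landscape.

**Corollary 7 (flatness is necessary).** *With probability at least $1-\delta$, if the lexicographically first global minimizer $w$ of $F$ exists and is regular, then*

$$\mathcal E_{gen}(w)\ \ge\ \frac{\log\det(I+sK)}{ns}-s-\frac\Lambda{ns}.$$

Proposition 3(ii), Theorem 6(b) and (3) give both directions at all minima at once.

**Corollary 8 (flatness determines the gap).** *Let $M(w)$ be the larger, over $t=\pm s$, of the median number of regular minima of $F_{A_t(w),t}$. With probability at least $1-\delta$, every regular minimum with $s\beta\le1/2$ satisfies*

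$$\Big|\mathcal E_{gen}(w)-\frac{\kappa(w)}n\Big|\ \le\ s\Big(\mathcal E(w)+\frac{\operatorname{Tr}K^2}n\Big)+\frac{\Lambda+\log(2M(w))}{ns}.$$

For instance, fix $b>0$ and $\epsilon\in(0,1]$, and take $s=\epsilon/(2+2b^2)$. If $\kappa/n$ misses the gap by $\epsilon$ at a minimum with $\beta\le b$, then

$$\log(2M(w))\ \ge\ \frac{\epsilon^2n}{4(1+b^2)}-\Lambda.$$

A failure of flatness at such a minimum thus requires exponentially many competing minima.

**Training without weights.** Gaussian label noise can take the place of the marks. Fix the inputs, let $f:\Theta\to\mathbb R^n$ be the $C^2$ vector of predictions, and let $y=f^*+\tau\xi$ with $\tau>0$, $\xi\sim\mathcal N(0,I_n)$ and $f^*$ arbitrary. We train on the ordinary objective

$$F(w)=\tfrac12\|y-f(w)\|^2+R(w).$$

Now $\mathcal E_{gen}$ denotes the gap in mean squared error between fresh labels and training labels. The gap of $f^*$ itself is $\mathcal E^*_{gen}=\tau^2(1-\|\xi\|^2/n)$.

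Define $K$ and $\kappa_t$ using $C=Df(w)^TDf(w)$. An algorithm is now a kernel $\pi(\cdot\mid y,t)$, and the objective associated with $(y,t)$ is $\frac{1+t}2\|y-f\|^2+R$. Define $\sigma_t$ using

$$p_t(w)=\pi\Big(\{w\}\ \Big|\ \frac{y+tf(w)}{1+t},\,t\Big).$$

This return probability involves only retraining on slightly modified labels, with no fresh data.

**Theorem 9.** *Let $s,\delta\in(0,1)$ and $r(w)=\frac sn\|f(w)-f^*\|^2+\frac{2\tau^2}{ns}\log\frac2\delta$. With probability at least $1-\delta$, if the output $w$ is a regular minimum, then*

$$\frac{2\tau^2}n(\kappa_s+\sigma_s)-r(w)\ \le\ \mathcal E_{gen}(w)-\mathcal E_{gen}^*\ \le\ \frac{2\tau^2}n(\kappa_{-s}+\sigma_{-s})+r(w).$$

*The simultaneous version as in Theorem 6(b), and both parts of Proposition 3, also hold.*

Because $\mathcal E^*_{gen}$ is the same for all minima, the gaps of two minima differ by $2\tau^2/n$ times their difference in flatness, up to the selection and remainder terms. This is the kind of linear relation that correlation studies look for.

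## 6 Examples

**The number of minima matters.** Let $\Theta$ be the union of the intervals $(j-\frac13,j+\frac13)$ for $j=1,\dots,M$. On the $j$-th interval let $R(w)=(w-j)^2$ and $h=\ell=z^{(j)}$, where $z$ is uniform on $\{0,1\}^M$. Every tilted objective has exactly $M$ regular minima, and $\kappa=0$ at each. The gaps are independent copies of $\frac12-\frac1n\mathrm{Bin}(n,\frac12)$. For $2\le M\le2^n$, their maximum is of order $\sqrt{\log M/n}$ with constant probability. Corollary 8 with the best $s$ gives $O(\sqrt{(\Lambda+\log M)/n})$, so its dependence on $M$ is optimal.

**Two-layer networks.** Consider $m^{-1/2}\sum_{j\le m}a_j\tanh\langle w_j,x\rangle$ with fixed signs $a_j$ and the logistic loss. Let $\omega(u)=\max(u,0)$, $\varphi'\le1$, and $R=\frac\lambda2\|w-w_0\|^2$ for fixed $\lambda>0$ and $w_0$. Let $x$ be uniform on the unit sphere in dimension at least $n$, with arbitrary binary labels.

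With $B=I_m\otimes xx^T$ we have $\nabla h\nabla h^T\preceq B$ and $\nabla^2h\succeq-m^{-1/2}B$. With probability tending to one, all marks are at most $2\log n$, and $\|\sum xx^T\|=O(1)$ over both $S$ and $\Pi_t$ [30, Thm. 4.6.1]. The tilted objective then has curvature at least $\lambda-O(\log n/\sqrt m)-O(s)$ along every line. For $m\gg\log^2n$ and $s=\sqrt{\Lambda/n}$ it is strongly convex, so exact minimization has $p_0=1$, $p_{\pm s}\ge1/2$ and $\beta=O(1)$. Theorem 6 with $\delta=1/n$ yields

$$\mathcal E_{gen}=\kappa/n+O\big(\sqrt{\log n/n}\big)$$

for a model with at least $mn$ parameters.

**Deep linear networks.** Weight decay on a linear network of depth $L\ge3$ induces the nonconvex penalty $R(W)=\lambda\sum_jb_j^{2/L}$ on the singular values $b_j$ of the end-to-end matrix $W\in\mathbb R^{d\times d}$. Take predictions $XW$ with $X^TX=I$, and let $\Theta$ be the disjoint union of the manifolds of fixed rank. The proof of Theorem 9 uses only local charts, so it applies.

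There is at most one regular minimum of each rank, for any labels $Y$. To see this, let $q(b)=b+\frac{2\lambda}Lb^{2/L-1}$. Stationarity says that each singular pair of $W$ is a singular pair of $X^TY$ with value $q(b_j)$. Regularity forces $q'(b_j)>0$, which determines $b_j$ because $q$ is strictly convex. Every retained singular value of $X^TY$ must also exceed every omitted one, since otherwise rotating a retained pair towards an omitted pair does not increase the objective.

The uniform algorithm therefore has $p_t\ge1/(d+1)$ whenever $H+tC\succ0$. In the simultaneous bound, selection changes $\kappa_{\pm s}$ by at most $\log(d+1)/s$, for a model with $d^2$ parameters.

## 7 Discussion and Conclusion

A training sample influences the learned parameters in two ways: it displaces each minimum, and it helps decide which minimum is reached. Invariant flatness measures the overfitting caused by displacement. Selection accounts for the rest. This explains why flatness tracks generalization in some settings and fails in others, without assumptions on the input distribution or on locally constant labels.

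For global minimizers, selection cannot reduce the gap below the flatness term. This gives a rigorous counterpart to the empirical finding that flatness is necessary [11].

The main question left open is the size of selection for SGD on deep networks. In the distribution-free setting its definition involves fresh examples, so Theorem 6 does not replace a validation set. Extensions to ReLU kinks and to degenerate minima also remain open.

---

**Organization of the Appendix.** Appendix A discusses related work. Appendix B proves Proposition 3 and Theorems 5, 6 and 9, in that order.

## A Related Work

Most flatness bounds control the gap from above, through perturbations of finite radius [7, 8, 31], gradients averaged over a posterior [10], Hessians along the trajectory [5], or density estimation [21]. Kharel et al. [14] study nonlinear least squares through the geometry of learned features. Our results bound the gap of a single trained model from both sides.

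The quantity $\operatorname{Tr}(H^{-1}C)$ is due to Takeuchi [26]. It was applied to networks in [19] and compared empirically with the gap in [27]. The classical derivations fix the dimension. Equation (2) is the infinitesimal jackknife, whose finite-sample guarantees require uniform regularity of the Hessian [9]. Approximate leave-one-out formulas handle high-dimensional convex problems [23]. Kac–Rice methods describe nonconvex minima for Gaussian data in a proportional limit [16, 18]. To our knowledge, no earlier finite-sample, two-sided form of Takeuchi's formula covers arbitrary smooth nonconvex models and arbitrary data distributions.

For Gaussian regression, Stein's formula [25] gives the expected gap of a weakly differentiable estimator. Bellec and Zhang [3] compute the variance of its error, and Theorem 5 is an out-of-sample analogue of these two identities. Discontinuous estimators incur additional "search" degrees of freedom in expectation [17, 28]. This is the closest precursor of selection and of Corollary 7. Theorem 9 holds with high probability and covers all regular minima.

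The proof technique also has precursors. Changes of measure under anticipative shifts, with determinant factors, go back to Ramer on Gaussian space [29] and have Poisson versions [22]. Jacobian-weighted sums over critical points appear in randomized maximum likelihood [2]. The step from an exponential moment to a single-draw bound is standard in PAC-Bayesian theory [4], and is combined with Jacobians in [5]. Our contribution is to shift the marks by the loss, so that the true risk appears as a void probability and the shifted problem is again a training problem.

## B Proofs

We use the Mecke formula [15, Thm. 4.4]. For a Poisson process $\Pi$ with finite intensity $\mu$ and a nonnegative or integrable function $G$,

$$\mathbb E\sum_{a\in\Pi^k\text{ distinct}}G(a,\Pi)=\int\mathbb E\,G(a,\Pi\cup a)\,\mu^k(da).$$

### B.1 Proof of Proposition 3

(i) For $t\ge0$, the integrand $x\mapsto\omega(u+t\varphi(x))$ is nondecreasing. Its integral is convex and lies above its tangent at $x=h(w,z)$. For the points of $A_t(w)$, the tangent has slope $\omega(u_i)$ for a training example and slope zero for an added example. Hence, for all $v$,

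$$F_{A_t(w),t}(v)-F_{A_t(w),t}(w)\ \ge\ F(v)-F(w)\ \ge\ 0.$$

So $w$ minimizes the tilted objective, and every minimizer of the tilted objective minimizes $F$. Thus $w$ remains lexicographically first.

(ii) The tilted objective has Hessian $H+tC\succ0$ at $w$, so $w$ is one of its regular minima. With probability at least $1/2$ there are at most $M$ of them, and then $w$ is chosen with probability at least $1/M$. ∎

### B.2 Proof of Theorem 5

The marked sample $A$ is a Poisson process with intensity $\mu_0$. Write $\partial_i=\partial/\partial u_i$. Let $a_i=a(A,(z_i,u_i))$ be $C^1$ in $u_i$, with $a_i$ and $\partial_ia_i$ polynomially bounded in $N+\sum_ju_j$. All moments of that sum are finite. The Mecke formula and the identity $e^{-u}(a-\partial_ua)=-\partial_u(e^{-u}a)$ give

$$\mathbb E\sum_i(a_i-\partial_ia_i)=n\,\mathbb E\,\mathbb E_z\,a\big(A\cup\{(z,0)\},(z,0)\big). \tag{6}$$

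Define

$$Y=\sum_i(\ell_i-\partial_i\ell_i)-n\mathcal E(w)=\operatorname{Tr}J-n\mathcal E_{gen},\qquad \mathsf D=\sum_j\ell_j\partial_j.$$

Also write $\ell_z=\ell(w,z)$ and $b_z=\partial_u\ell(\Psi(A\cup\{(z,u)\}),z)|_{u=0}$. We apply (6) three times.

First take $a_i=\ell_i$. An example with mark zero does not change $w$, so the right side is $n\,\mathbb E\,\mathcal E(w)$. Thus $\mathbb EY=0$.

Next take $a_i=Y\ell_i$. Adding $(z,0)$ changes $Y$ to $Y+\ell_z-b_z$. Rearranging (6) gives

$$\mathbb EY^2=\mathbb E\,\mathsf DY+n\,\mathbb E\,\mathbb E_z[\ell_z^2-\ell_zb_z]. \tag{7}$$

Finally take $a_i=\mathsf D\ell_i$. On $A\cup\{(z,0)\}$ the operator $\mathsf D$ has one extra term, so

$$\mathbb E\sum_i(\mathsf D\ell_i-\partial_i\mathsf D\ell_i)=n\,\mathbb E\,\mathsf D\mathcal E(w)+n\,\mathbb E\,\mathbb E_z[\ell_zb_z].$$

By the product rule, $\sum_i\partial_i\mathsf D\ell_i=\sum_i\mathsf D\partial_i\ell_i+\operatorname{Tr}(J^2)$. Therefore

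$$\mathbb E\,\mathsf DY=\mathbb E\operatorname{Tr}(J^2)+n\,\mathbb E\,\mathbb E_z[\ell_zb_z].$$

Substituting into (7) and dividing by $n^2$ proves the theorem. ∎

**Gradient descent.** For $w_{k+1}=w_k-\eta\nabla F(w_k)$ with fixed $w_0$,

$$\partial_jw_{k+1}=(I-\eta\nabla^2F(w_k))\,\partial_jw_k-\eta\,\omega'(u_j)\nabla h(w_k,z_j).$$

Differentiating once more and using induction on $k$ gives the polynomial bounds required by Theorem 5. Suppose $w_k\to w$ with $0\prec\eta H\prec2I$. Then the recursion is eventually contractive and its coefficients converge, so $\partial_jw_k\to-\omega'(u_j)H^{-1}g_j$. Hence $\operatorname{Tr}J_T\to\kappa$. The gap is continuous in $w$ by dominated convergence, and Fatou's lemma gives (4).

### B.3 Proof of Theorem 6

The theorem follows from the moment inequality below. We first deduce the theorem and then prove the inequality.

**Proposition 10.** *For $t\in[-1,1]$, let $\mathcal M_t$ be the set of regular minima of $F$ with $I+tK\succ0$, and let*

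$$Z_t(w)=\exp\Big(tn\,\mathcal E_{emp}(w)-n\,\mathbb E_z\big[e^{t\ell(w,z)}-1\big]\Big)\det(I+tK)\,p_t(w).$$

*Then $\mathbb E\sum_{w\in\mathcal M_t}Z_t(w)\le e\sqrt n$.*

*Proof of Theorem 6.* Let $w$ be the output. Regular minima are countable, so almost surely $p_0(w)>0$ whenever $w$ is one of them. Averaging over the algorithm gives

$$\mathbb E\Big[\mathbf 1\{w\in\mathcal M_t\}\frac{Z_t(w)}{p_0(w)}\Big]\le\mathbb E\sum_{v\in\mathcal M_t}Z_t(v)\le e\sqrt n.$$

Apply Markov's inequality at level $\delta/2$ for $t=s$ and for $t=-s$. Since $2e<6$, with probability at least $1-\delta$ we have $\log(Z_t(w)/p_0(w))\le\Lambda$ for both values, whenever $w\in\mathcal M_t$.

For $|t|\le1$ and $\ell\in[0,1]$ we have $e^{t\ell}-1\le t\ell+t^2\ell$. Consequently

$$t\,\big(\kappa_t+\sigma_t-n\,\mathcal E_{gen}\big)\ \le\ t^2n\,\mathcal E(w)+\Lambda.$$

For $t=s$, every regular minimum is in $\mathcal M_t$, and this is the lower bound in (5). For $t=-s$ it is the upper bound. If $w\notin\mathcal M_{-s}$, the upper bound is infinite. This proves (a).

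For (b), apply Markov's inequality to $\sum_{v\in\mathcal M_t}Z_t(v)$ and bound each term by the sum. ∎

*Proof of Proposition 10.* Call a marked example $(z,u')$ *active at $w$* if $u'+t\ell(w,z)>0$, and *inactive at $w$* if $u'+t\ell(w,z)<0$. For fixed $w$, equality occurs on a $\mu_t$-null set. Since $-t\ell\ge-\max(t,0)$,

$$\mu_t(\text{active at }w)=n\,\mathbb E_z\int_{-t\ell(w,z)}^\infty e^{-u}\,du=n\,\mathbb E_ze^{t\ell(w,z)}=:m(w).$$

**Step 1: change of variables.** Fix $z_1,\dots,z_n$ and write $\ell(w)=(\ell_i)_{i\le n}$. Let $\Gamma$ be the set of pairs $(w,u)$ such that $u\in(0,\infty)^n$ and $w\in\mathcal M_t$ for the marks $u$. By the implicit function theorem, $\Gamma$ is locally the graph of a $C^1$ function $w(u)$.

On such a graph consider the map $u'=u-t\ell(w(u))$. By (2) and the identity $\det(I+PQ)=\det(I+QP)$, its Jacobian determinant is

$$\det(I+tH^{-1}C)=\det(I+tK)>0.$$

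So $\Gamma$ is covered by countably many graphs on which this map is a diffeomorphism.

For $a=((z_i,u_i'))_{i\le n}$, let

$$\mathcal W(a)=\{w:(w,u'+t\ell(w))\in\Gamma\}.$$

This set is countable and does not depend on the order of the points. Every point of $a$ is active at every $w\in\mathcal W(a)$. Partition $\Gamma$ into Borel subsets of the covering graphs, change variables on each, and add the results. For every measurable $G\ge0$,

$$\int\sum_{w\in\mathcal W(a)}G(w,u')\,du'=\int_{(0,\infty)^n}\sum_{w\in\mathcal M_t}G\big(w,u-t\ell(w)\big)\det(I+tK)\,du. \tag{8}$$

**Step 2: running the algorithm on a Poisson sample.** Let $\Pi$ have intensity $\mu_t$. Consider all pairs $(a,w)$ such that $a$ is an $n$-element subset of $\Pi$, $w\in\mathcal W(a)$, and every point of $\Pi\setminus a$ is inactive at $w$. In such a pair, $a$ is exactly the set of points active at $w$. Different pairs therefore have different $w$, and

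$$\sum_{(a,w)}\pi(\{w\}\mid\Pi,t)\le1.$$

Take expectations and apply the Mecke formula:

$$\frac1{n!}\int\sum_{w\in\mathcal W(a)}\mathbb E\Big[\mathbf 1\{\text{all of }\Pi\text{ is inactive at }w\}\,\pi(\{w\}\mid a\cup\Pi,t)\Big]\,\mu_t^n(da)\le1.$$

Inside the expectation $w$ is fixed, so the active and inactive parts of $\Pi$ are independent. The active part is empty with probability $e^{-m(w)}$. The union of $a$ with the inactive part has the law of $A_t(w)$ for the marks $u=u'+t\ell(w)$. The expectation therefore equals $e^{-m(w)}p_t(w)$, and

$$\frac{n^n}{n!}\,\mathbb E_S\int\sum_{w\in\mathcal W(a)}e^{-\sum_iu_i'}\,e^{-m(w)}\,p_t(w)\,du'\le1.$$

The lower cutoff of $\mu_t$ can be dropped from this integral because active points satisfy it automatically.

**Step 3: returning to the training sample.** Apply (8), using

$$e^{-\sum_iu_i'}=e^{-\sum_iu_i}\,e^{tn\mathcal E_{emp}(w)}.$$

The first factor on the right is the density of the marks. Since $m(w)=n+n\,\mathbb E_z[e^{t\ell}-1]$, we obtain

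$$\frac{n^ne^{-n}}{n!}\,\mathbb E\sum_{w\in\mathcal M_t}Z_t(w)\le1.$$

The bound $n!\le e\sqrt n\,n^ne^{-n}$ completes the proof. ∎

### B.4 Proof of Theorem 9

Let $d(w)=(f(w)-f^*)/\tau$. Expanding the squared errors gives

$$\mathcal E_{gen}(w)-\mathcal E_{gen}^*=\frac{2\tau^2}n\langle\xi,d(w)\rangle. \tag{9}$$

Along a branch of regular minima, $\partial d/\partial\xi=Df\,H^{-1}Df^T$. The map $\xi'=\xi+t\,d(w)$ therefore has Jacobian determinant $\det(I+tK)$. Moreover,

$$\frac{y+tf(w)}{1+t}=f^*+\frac{\tau\xi'}{1+t},$$

so the modified labels depend on $\xi'$ alone.

For fixed $\xi'$, different preimages $(w,\xi)$ have different $w$, because $\xi=\xi'-t\,d(w)$. Their values $p_t(w)$ are thus masses of distinct points under one probability measure, and sum to at most one. Integrate this inequality against the standard Gaussian density of $\xi'$ and change variables as in (8):

$$\mathbb E\sum_{w\in\mathcal M_t}\exp\Big(-t\langle\xi,d(w)\rangle-\frac{t^2}2\|d(w)\|^2\Big)\det(I+tK)\,p_t(w)\le1.$$

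As in B.3, Markov's inequality shows that with probability at least $1-\delta$, for both $t=\pm s$, an output in $\mathcal M_t$ satisfies

$$t\big(\kappa_t+\sigma_t-\langle\xi,d(w)\rangle\big)\le\frac{t^2}2\|d(w)\|^2+\log\frac2\delta.$$

Together with (9), this is the claimed bound. Applying Markov's inequality to the whole sum gives the simultaneous version.

Finally, the objective for the modified labels equals $F(v)+\frac t2\|f(v)-f(w)\|^2$ up to a constant. The added term vanishes at $w$, has Hessian $tC$ there, and is nonnegative for $t\ge0$. Both arguments of B.1 therefore apply. ∎
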